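\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\probset}[1]{\mathscr{P}(#1)}
\DeclareMathOperator{\dv}{div}

\title{Sharp Error Rates for Approximation of Distributional HJB Equations by Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous-time reinforcement learning (RL), the return distributions of a policy satisfy a distributional Hamilton-Jacobi-Bellman (DHJB) equation.
Recent work proposes to approximate them on a bounded state space by minimizing the squared residual of this equation, known as the statistical HJB (SHJB) loss.
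This loss has no boundary term, and the analogous loss for expected returns admits arbitrarily wrong minimizers.
This work determines how wrong a minimizer of the SHJB loss can be.
For nondegenerate diffusions in any dimension, we find the exact exponential rate at which the worst-case relative Wasserstein error at a state decays with the distance to the boundary.
The upper bound needs only one finite moment, of order greater than one, at that single state.
If the drift at distance $\rho$ is bounded by $b(\rho)$, the worst-case error tends to zero if and only if $\int^\infty(1+b)^{-3}=\infty$.
Hence cube-root growth of the drift is critical, whereas linear growth is critical for representations confined to the range of returns.
The same rates hold for the quantile representation as the number of quantiles tends to infinity.
\end{abstract}

\section{Introduction}

Distributional RL evaluates a policy through the law of its return \cite{bdr}.
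When the state evolves in continuous time, Wiltzer et al.\ \cite{wmb} showed that the CDF of the return solves the DHJB equation.
They also introduced the SHJB loss, which measures how far a finitely parameterized model is from solving it.
Alhosh et al.\ \cite{awm} argue that this loss tends to zero whenever the modeled CDFs converge to the true ones as tempered distributions, and they verify this convergence for quantiles.
They conclude that minimizing the loss on a bounded state space yields accurate return distributions.

That conclusion requires the converse implication, from small loss to small error.
Here there is an obstacle: a nondegenerate diffusion reaches the boundary of any bounded set, and the loss does not see what happens there.
For expected returns the obstacle is fatal.
If $T$ is the exit time, then $V^\pi(x)+K\,\E_x[\gamma^T]$ solves the HJB equation for every $K\in\R$; see \cite{yma} for related failures in control.
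The distributional guarantees that we know of do not address this situation.
They concern finite state spaces \cite{gns}, or they control the residual on the whole state space \cite{bdr,hqw}.

In this work, we show that the distributional equation overcomes the obstacle in part, and we determine exactly how far.
A wrong boundary value changes the return by a multiple of the random variable $\gamma^T$.
If $T$ is uncertain, this change cannot move the distribution much without greatly inflating its higher moments.
The worst case is thus governed by how predictable an exit time can be, given the exit position.
We make the following contributions:
\begin{enumerate}
\item We bound the Wasserstein error at a state by a term that vanishes with the SHJB loss, plus a term that decays with the distance to the boundary at an explicit rate (Theorem~\ref{thm:upper});
\item We construct models with zero loss which show that this rate is optimal, including its leading constant (Theorem~\ref{thm:lower}), and we deduce a sharp condition for uniqueness on the whole space (Theorem~\ref{thm:threshold});
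\item We extend both bounds to the quantile imputation strategy (Theorems~\ref{thm:qupper} and~\ref{thm:qlower}).
\end{enumerate}

The closest earlier results are qualitative ones from probability.
Fristedt and Orey \cite{fo} and R\"osler \cite{rosler} characterized the one-dimensional diffusions with a nontrivial tail $\sigma$-field, through the variances of passage times.
The integral of $b^{-3}$ originates there, and the example in Theorem~\ref{thm:threshold} is an instance of their phenomenon.
In higher dimensions, Cranston and Wang \cite{cw} showed that the tail and invariant $\sigma$-fields coincide under a parabolic Harnack inequality.
Our main new tool is Lemma~\ref{lem:local}, a sharp quantitative estimate that holds in every dimension and without reversibility.
Its proof uses Agmon's exponential weights \cite{agmon}.
That a drift pointing straight outward should be extremal is suggested by thermodynamic uncertainty relations for passage times \cite{gh}.

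\section{Background}

In this section, we recall the setting of \cite{wmb,awm} and define the error to be studied.
Fix a discount factor $\gamma\in(0,1)$ and put $\beta=-\log\gamma$.
Under a fixed policy $\pi$, the state in $\R^d$ and the accumulated reward are
\[
\mathrm dX_t=\mu_\pi(X_t)\,\mathrm dt+\sigma_\pi(X_t)\,\mathrm dB_t,
\qquad G_t=\int_0^t\gamma^s r(X_s)\,\mathrm ds .
\]
The return $G=G_\infty$ has law $\eta^\pi(x)$ and mean $V^\pi(x)$ when $X_0=x$.
We take $|r|\le1$, so that returns lie in $\mathcal R=[V_{\min},V_{\max}]=[-1/\beta,1/\beta]$.

The loss is imposed on the ball $\X=\{|x|\le D\}$, and the error is measured at its center.
Unless indicated otherwise, $X_0=0$.
We write $T$ for the hitting time of $\partial\X$ and $(\mathcal F_t)$ for the filtration of $X$.
With $a=\sigma_\pi\sigma_\pi^\top$ and $v=\sigma_\pi^{-1}(\mu_\pi-\frac12\dv a)$, the generator of $X$ is
\[
\A u=\tfrac12\dv(a\nabla u)+\langle v,\sigma_\pi^\top\nabla u\rangle .
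\]

\begin{assumption}\label{a:noise}
The functions $\mu_\pi,\sigma_\pi,r$ are smooth and $X$ does not explode.
For a fixed $\lambda\in(0,1]$, the matrix $a$ is $\lambda^{-1}$-Lipschitz and $\lambda I\preceq a\preceq I$.
\end{assumption}

\begin{assumption}\label{a:drift}
For a nondecreasing $b:[0,\infty)\to[0,\infty)$, we have $|v(x)|\le b(|x|)$ for all $x$.
\end{assumption}

The bound $a\preceq I$ only fixes the unit of length.
If $\sigma_\pi=I$ then $v=\mu_\pi$, and in general $1+|v|$ is comparable to $1+|\mu_\pi|$.
Throughout, $C$ denotes constants that depend only on $d,\gamma,\lambda$ and the moment order $p$ introduced below.
In particular, they do not depend on $b$ or $D$.

\begin{definition}[Model and SHJB Loss, \cite{wmb,awm}]
A \emph{model} is a map $\hat\eta:\X\to\probset{\R}$, with CDF $\hat F(x,z)$.
It is \emph{smooth} if $\hat F\in C^2(\X\times\R)$.
The \emph{SHJB loss} of a smooth model is $\mathcal L_S=(\Lop\hat F)^2$, where
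\[
(\Lop f)(x,z)=\A f(\cdot,z)(x)+(\beta z-r(x))\,\partial_zf(x,z).
\]
The \emph{DHJB equation} is $\Lop\hat F=0$.
\end{definition}

In \cite{awm}, models have the form $\hat\eta(x)=\Phi_N(\vec s(x))$ for an imputation strategy $\Phi_N$ and a statistics function $\vec s:\X\to\R^N$.
The formula for $\mathcal L_S$ given there is the chain-rule expansion of ours.
Imputation strategies are defined there to take values in $\probset{\mathcal R}$.
However, the Gaussian strategy of \cite{awm} does not, and neither do unconstrained quantiles \cite{drbm}, so we treat both cases.
Let $W_1$ be the $1$-Wasserstein distance, and let $\|\nu\|_p=(\int|z|^p\,\mathrm d\nu)^{1/p}$.

\begin{definition}[Worst-Case Error]
For $1<p<\infty$, a model is \emph{$p$-admissible} if $M_p:=\|\hat\eta(0)\|_p+\|\eta^\pi(0)\|_p$ is finite.
It is \emph{$\infty$-admissible} if it takes values in $\probset{\mathcal R}$, and we put $M_\infty=V_{\max}-V_{\min}$.
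The \emph{worst-case error} is
\[
\mathcal E_p(b,D)=\sup\frac{W_1(\hat\eta(0),\eta^\pi(0))}{M_p}\ \in[0,1].
\]
The supremum is over all environments satisfying Assumptions~\ref{a:noise} and~\ref{a:drift}, and all smooth $p$-admissible models with $\mathcal L_S\equiv0$.
\end{definition}

\begin{definition}[Error Exponent]
For $c\ge0$ and $1\le q<\infty$, let $\omega_q=\sqrt{c^2+2q\beta}$.
Let $k_q(c)=2\beta/(c+\omega_q)$, which is the positive root of $qk^2+2ck=2\beta$, and put $k_\infty=0$.
Define
\[
\theta_p(c)=k_1(c)-k_p(c),\qquad \Theta_p(D)=\int_0^D\theta_p(b(\rho))\,\mathrm d\rho .
\]
\end{definition}

Explicitly, for finite $p$ and as $c\to\infty$,
\begin{equation}\label{eq:theta}
\theta_p(c)=\frac{4(p-1)\beta^2}{(c+\omega_1)(c+\omega_p)(\omega_1+\omega_p)}\sim\frac{(p-1)\beta^2}{2c^3},
\qquad \theta_\infty(c)\sim\frac\beta c .
\end{equation}
For every $p\in(1,\infty]$, the function $\theta_p$ is positive, decreasing, and at most $\sqrt{2\beta}$.

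Finally, we recall the backward return process $Z_t=\gamma^{-t}(z-G_t)$ of \cite{wmb}.
It satisfies $Z_0=z$ and $\mathrm dZ_t=(\beta Z_t-r(X_t))\,\mathrm dt$.
Thus $(X_t,Z_t)$ is a diffusion with generator $\Lop$.

\section{Accuracy Certified by the Statistical HJB Loss}

In this section, we prove the upper bound, Theorem~\ref{thm:upper}.
Lemma~\ref{lem:local} compares solutions of the homogeneous HJB equation at two discount rates.
Lemma~\ref{lem:holder} turns this comparison into a gain over H\"older's inequality.

\begin{lemma}[Local Decay]\label{lem:local}
Let Assumption~\ref{a:noise} hold, let $p\in(1,\infty]$, and suppose that $|v|\le c$ on the closed ball $B(x_0,L)$.
For each finite $q\in\{1,p\}$, let $u_q$ be a positive $C^2$ solution of $\A u_q=q\beta u_q$ near this ball.
Put $w=u_1/u_p^{1/p}$, or $w=u_1$ if $p=\infty$.
If $L\ge C$, then
\[
w(x_0)\le e^{-\theta_p(c)(L-C\log L)}\max_{B(x_0,L)}w .
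\]
\end{lemma}

\begin{proof}
Let $p<\infty$ for now, and abbreviate $\theta=\theta_p(c)$ and $k_q=k_q(c)$.
Define
\[
\alpha=\frac{\omega_1}{\omega_p},\qquad y=k_1-\alpha k_p,\qquad n=\frac{2\omega_1}{y},\qquad m=\frac{n\theta}2 .
\]
Since $\theta=k_p(\omega_p-\omega_1)/(c+\omega_1)$ and $y=\theta+(1-\alpha)k_p$, we have $y/\theta=1+(c+\omega_1)/\omega_p\in[1,3]$.
Also $y\le k_1\le\omega_1$.
Together with \eqref{eq:theta}, this gives
\begin{equation}\label{eq:sizes}
\omega_1/3\le m\le\omega_1,\qquad 2\le n\le C(1+c)^4 .
\end{equation}

\emph{Step 1: a divergence identity.}
Consider the vector fields
\[
P=\sigma_\pi^\top\nabla\log u_1,\qquad Q=p^{-1}\sigma_\pi^\top\nabla\log u_p,\qquad Y=P-\alpha Q .
\]
The equations for $u_1$ and $u_p$ become
\[
\dv(\sigma_\pi P)=2\beta-2\langle v,P\rangle-|P|^2,\qquad
\dv(\sigma_\pi Q)=2\beta-2\langle v,Q\rangle-p|Q|^2 .
\]
As $\sigma_\pi^\top\nabla\log w=P-Q$, it follows that
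\begin{equation}\label{eq:div}
w^{-n}\dv(w^n\sigma_\pi Y)=\mathcal Q(P,Q)+2\beta(1-\alpha)-2\langle v,Y\rangle,
\end{equation}
where $\mathcal Q(P,Q)=n\langle P-Q,Y\rangle-|P|^2+\alpha p|Q|^2$.

\emph{Step 2: a sum of squares.}
In the variables $(Y,Q)$, the coefficient of $|Q|^2$ in $\mathcal Q$ is $\alpha(p-\alpha)>0$.
Completing the square gives real numbers $\xi,A$ such that, in every dimension,
\begin{equation}\label{eq:square}
\mathcal Q=\alpha(p-\alpha)|Q-\xi Y|^2+A|Y|^2 .
\end{equation}
To identify $A$, let $P,Q$ be scalars and consider the polynomial
\begin{align*}
\Gamma&=n(P-Q-\theta)(P-\alpha Q)+(2\beta-2cP-P^2)-\alpha(2\beta-2cQ-pQ^2)\\
&=\alpha(p-\alpha)(Q-\xi Y)^2+\big[AY^2-2(c+m)Y+2\beta(1-\alpha)\big].
\end{align*}
At $(P,Q)=(k_1,k_p)$ we have $Y=y$.
Using $c+qk_q=\omega_q$, the first line shows that at this point
\[
\Gamma=0,\qquad \partial_P\Gamma=ny-2\omega_1=0,\qquad \partial_Q\Gamma=-ny+2\alpha\omega_p=0 .
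\]
Differentiating the second line in $Q$ at fixed $Y$ now gives $k_p=\xi y$.
Hence the bracket has a double root at $Y=y$, which means that $Ay=c+m$ and $Ay^2=2\beta(1-\alpha)$.

We return to vectors.
By \eqref{eq:div}, \eqref{eq:square} and $2|Y|\le(|Y|^2+y^2)/y$,
\begin{equation}\label{eq:positive}
w^{-n}\dv(w^n\sigma_\pi Y)\ge A(|Y|^2+y^2)-2c|Y|\ge\frac my\,(|Y|^2+y^2).
\end{equation}
For $p=\infty$, set $\alpha=k_p=0$ and delete all terms containing $Q$.
Then $y=\theta=k_1$, and \eqref{eq:sizes} and \eqref{eq:positive} follow in the same way.

\emph{Step 3: exponential weights.}
Let $\chi\ge0$ be Lipschitz and supported in $B(x_0,L)$.
Multiply \eqref{eq:positive} by $\chi^2w^n$ and integrate by parts.
Since $|\sigma_\pi Y|\le|Y|$,
\[
\frac my\int\chi^2w^n(|Y|^2+y^2)\le2\int\chi|\nabla\chi|\,|Y|w^n
\le\int\Big(\frac my\chi^2|Y|^2+\frac ym|\nabla\chi|^2\Big)w^n .
\]
Therefore $\int(m^2\chi^2-|\nabla\chi|^2)w^n\le0$.
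By \eqref{eq:sizes}, we may assume $L\ge2+1/m$.
With $\rho=|x-x_0|$, choose
\[
\chi=\begin{cases}
\exp\big(m(L-\max\{\rho,1/n\})-1\big),&\rho\le L-1/m,\\
m(L-\rho),&L-1/m\le\rho\le L.
\end{cases}
\]
Then $m^2\chi^2-|\nabla\chi|^2$ vanishes for $1/n<\rho<L-1/m$, and it is at least $-m^2$ for larger $\rho$.
Consequently,
\begin{equation}\label{eq:integral}
e^{n\theta L-\theta-2}\int_{B(x_0,1/n)}w^n\le\int_{B(x_0,L)}w^n .
\end{equation}

\emph{Step 4: the value at the center.}
Let $|x-x_0|\le1$, and rescale $B(x,(1+c)^{-1})$ to the unit ball.
The equation for $u_q$ becomes uniformly elliptic, with Lipschitz leading coefficients and with all coefficients bounded by $C$.
For a positive solution of such an equation, the gradient at the center is at most $C$ times the value there.
This follows from Harnack's inequality, interior $W^{2,2d}$ estimates \cite[Corollary 9.25 and Theorem 9.11]{gt}, and the Sobolev embedding.
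Thus $|\nabla\log w(x)|\le C(1+c)$, and so $w^n\ge e^{-C(1+c)}w(x_0)^n$ on $B(x_0,1/n)$.
Now \eqref{eq:integral} yields
\[
n\log\frac{w(x_0)}{\max_{B(x_0,L)}w}\le-n\theta L+C(1+c)+d\log(nL).
\]
By \eqref{eq:sizes}, $\log n\le C(1+c)$ and $1+c\le Cn\theta$.
The right-hand side is therefore at most $-n\theta(L-C\log L)$.
\end{proof}

\begin{lemma}[Improved H\"older Inequality]\label{lem:holder}
Let Assumptions~\ref{a:noise} and~\ref{a:drift} hold, and let $p\in(1,\infty]$ and $\delta\in(0,1)$.
There is a constant $C_\delta=C_\delta(d,\gamma,\lambda,p)$ for which
\begin{equation}\label{eq:kappa}
\kappa_p=C_\delta\,e^{-(1-\delta)\Theta_p(D)}
\end{equation}
has the following property.
If $p<\infty$, and $\Delta$ is a random variable whose conditional law given $\mathcal F_T$ depends only on $X_T$, then
\[
\E|\gamma^T\Delta|\le\kappa_p\|\gamma^T\Delta\|_p .
\]
If $p=\infty$, then $\E\gamma^T\le\kappa_\infty$.
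\end{lemma}

\begin{proof}
Let $g$ be positive and continuous on $\partial\X$, with $g\equiv1$ if $p=\infty$.
By the Feynman--Kac formula, $u_q(x)=\E_x[(\gamma^Tg(X_T))^q]$ solves $\A u_q=q\beta u_q$ in the interior of $\X$.
Define $w$ as in Lemma~\ref{lem:local}.
Then $w\le1$ by H\"older's inequality.

Put $w_j=\max_{|x|\le j^2}w(x)$.
Choose $j_0$ so that, for all $j\ge j_0$, Lemma~\ref{lem:local} applies with $L=2j+1$ and $L-C\log L\ge(1-\delta)(2j+3)$.
If $j\ge j_0$ and $(j+1)^2<D$, we apply that lemma with $c=b((j+1)^2)$ at each point of $B(0,j^2)$.
Since $\theta_p\circ b$ is nonincreasing,
\[
\log\frac{w_{j+1}}{w_j}\ge(1-\delta)(2j+3)\,\theta_p\big(b((j+1)^2)\big)
\ge(1-\delta)\int_{(j+1)^2}^{(j+2)^2}\theta_p(b(\rho))\,\mathrm d\rho .
\]
These intervals cover the part of $[0,D]$ beyond $(j_0+1)^2$.
The remaining part contributes at most $\sqrt{2\beta}(j_0+1)^2$ to $\Theta_p(D)$.
Summing over $j$ gives $w(0)\le\kappa_p$, which settles the case $p=\infty$.

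For $p<\infty$, we have shown that $\E[\gamma^Tg(X_T)]\le\kappa_p\|\gamma^Tg(X_T)\|_p$.
This extends to bounded Borel $g\ge0$ by approximation in $L^p$ of the law of $X_T$, and then to all Borel $g\ge0$ by monotone convergence.
Take $g(X_T)=\E[|\Delta|\mid\mathcal F_T]$.
Then $\gamma^Tg(X_T)$ is a conditional expectation of $|\gamma^T\Delta|$, and Jensen's inequality completes the proof.
\end{proof}

For $1\le p<\infty$, we average the SHJB loss over the states that the policy visits before leaving $\X$:
\[
\ell_p=\E\int_0^T\gamma^t\int_\R(1+|z|)^{2p}\,\mathcal L_S(X_t,z)\,\mathrm dz\,\mathrm dt .
\]

\begin{theorem}[Error Bound from the SHJB Loss]\label{thm:upper}
Let Assumptions~\ref{a:noise} and~\ref{a:drift} hold, and let $\hat\eta$ be a smooth $p$-admissible model.
With $\kappa_p$ as in \eqref{eq:kappa},
\[
W_1(\hat\eta(0),\eta^\pi(0))\le
\begin{cases}
C\ell_p^{1/2}+\kappa_p\big(M_p+C\ell_p^{1/(2p)}\big),&1<p<\infty,\\[2pt]
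C\ell_1^{1/2}+\kappa_\infty M_\infty,&p=\infty.
\end{cases}
\]
In particular, $\mathcal E_p(b,D)\le C_\delta e^{-(1-\delta)\Theta_p(D)}$ for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
Draw $\zeta\sim\hat\eta(X_T)$ using independent randomness.
Let $\tilde G=G_T+\gamma^T\zeta$, whose CDF is $\tilde F(z)=\E\hat F(X_T,Z_T)$.
Apply It\^o's formula to $\hat F(X_t,Z_t)$ up to time $T\wedge t_0$, and let $t_0\to\infty$.
Since $\hat F$ is bounded and $T<\infty$ almost surely,
\[
|\tilde F(z)-\hat F(0,z)|\le\E\int_0^T|\Lop\hat F|(X_t,Z_t)\,\mathrm dt .
\]
For $1\le q<\infty$, multiply by $(1+|z|)^{q-1}$ and integrate in $z$.
On the right, substitute $z'=Z_t$, so that $\mathrm dz=\gamma^t\mathrm dz'$ and $1+|z|\le(1+1/\beta)(1+|z'|)$.
The function $\gamma^t(1+|z'|)^{-2}$ is integrable, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:loss}
\int_\R(1+|z|)^{q-1}|\tilde F(z)-\hat F(0,z)|\,\mathrm dz\le C\ell_q^{1/2}.
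\end{equation}
We use this with $q=p$, or with $q=1$ if $p=\infty$.
It bounds the $W_1$ distance between $\hat\eta(0)$ and the law of $\tilde G$ by $C\ell_q^{1/2}$.
For finite $p$, it also gives $\|\tilde G\|_p^p\le\|\hat\eta(0)\|_p^p+C\ell_p^{1/2}$.

Next, write $G=G_T+\gamma^TG'$, where $G'$ is the return earned from time $T$ onward.
Then $\tilde G-G=\gamma^T\Delta$ with $\Delta=\zeta-G'$.
By the strong Markov property, Lemma~\ref{lem:holder} applies to $\Delta$.
For finite $p$, we obtain
\begin{equation}\label{eq:coupling}
\E|\tilde G-G|\le\kappa_p\|\tilde G-G\|_p\le\kappa_p\big(M_p+C\ell_p^{1/(2p)}\big).
\end{equation}
For $p=\infty$ we have $|\Delta|\le M_\infty$, so $\E|\tilde G-G|\le\kappa_\infty M_\infty$.
The triangle inequality concludes the proof.
\end{proof}

When the loss is zero, this argument does not use the bound on $r$ for finite $p$.
It therefore covers unbounded rewards with $G\in L^p$, for which no range $\mathcal R$ is available.
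Moreover, if the loss is zero and $\kappa_2<1$, then centering $\tilde G$ and $G$ in \eqref{eq:coupling} bounds the error by standard deviations alone:
\[
W_1(\hat\eta(0),\eta^\pi(0))\le\frac{\kappa_2}{1-\kappa_2}\big(\mathrm{sd}(\hat\eta(0))+\mathrm{sd}(\eta^\pi(0))\big).
\]

\section{Spurious Minimizers of the Statistical HJB Loss}

In this section, Theorem~\ref{thm:lower} shows that the exponent $\Theta_p$ cannot be improved, and Theorem~\ref{thm:threshold} treats the whole space.
Both use the environment
\begin{equation}\label{eq:env}
\sigma_\pi=I,\qquad\mu_\pi(x)=(h(x_1),0,\dots,0),\qquad r(x)=\tanh x_1 .
\end{equation}
Here $h$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and grows at most linearly.

The bracket of $\partial_{x_1}$ with the drift of $(X,Z)$ is $h'\partial_{x_1}-\cosh^{-2}(x_1)\partial_z$.
Together with $\partial_{x_1},\dots,\partial_{x_d}$, it spans $\R^{d+1}$ at every point.
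By H\"ormander's theorem, $\Lop$ is hypoelliptic and $(X,Z)$ is strong Feller \cite{hormander,ik}.
We use the following standard consequence.
\begin{itemize}
\item[(H)] Let $U\subset\R^{d+1}$ be open and let $f$ be bounded and Borel.
Suppose that $f(X_t,Z_t)$, stopped when $(X,Z)$ leaves $U$, is a martingale from every starting point in $U$.
Then $f\in C^\infty(U)$ and $\Lop f=0$ in $U$.
\end{itemize}
Indeed, $\E_{x,z}f(X_t,Z_t)-f(x,z)=o(t)$ locally uniformly in $U$, so $f$ is continuous there and solves $\Lop f=0$ in the sense of distributions.
In particular, the CDF of $\eta^\pi$ is smooth.
Hence \eqref{eq:env} satisfies Assumptions 1 and 2 of \cite{awm}.

For $1\le q<\infty$, let $u_q:\R\to\R$ solve $\frac12u_q''+hu_q'=q\beta u_q$, with $u_q(\rho)=e^{\sqrt{2q\beta}\rho}$ for $\rho\le0$.
This function is positive and increasing, because $(e^{2\int h}u_q')'=2q\beta e^{2\int h}u_q$.

\begin{lemma}[Growth in One Dimension]\label{lem:ode}
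Let $p\in(1,\infty]$, and put $w=u_1/u_p^{1/p}$, or $w=u_1$ if $p=\infty$.
For all $\rho\ge0$,
\[
\log w(\rho)\le\frac12+\int_0^\rho\theta_p(h(t))\,\mathrm dt .
\]
\end{lemma}

\begin{proof}
Put $P_q=u_q'/(qu_q)$, and write $k_q$ for $k_q\circ h$.
Then $P_q(0)=k_q(0)$, and
\[
P_q'=2\beta-2hP_q-qP_q^2=-(P_q-k_q)\big(q(P_q+k_q)+2h\big).
\]
Thus $P_q-k_q$ solves a linear equation with zero initial value and source $-k_q'\ge0$.
It follows that $P_q\ge k_q$.
Since $k_1+h\ge\sqrt{2\beta}$, the case $q=1$ gives $-P_1'\ge2\sqrt{2\beta}\,(P_1-k_1)$.
As $P_1(0)=\sqrt{2\beta}$ and $P_1>0$, integration yields $\int_0^\rho(P_1-k_1)\le\frac12$.
With $P_\infty=0$, we conclude that
\[
\log w(\rho)=\int_0^\rho(P_1-P_p)\le\frac12+\int_0^\rho(k_1-k_p).\qedhere
\]
\end{proof}

\begin{theorem}[Optimality of the Error Exponent]\label{thm:lower}
Let $c_0=\frac12e^{-1/2-\sqrt{2\beta}}$.
For every dimension $d$, every $p\in(1,\infty]$, every nondecreasing $b\ge0$, every $D>0$ and every $\delta\in(0,1)$,
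\[
c_0\,e^{-\Theta_p(D)}\le\mathcal E_p(b,D)\le C_\delta\,e^{-(1-\delta)\Theta_p(D)} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, extend $\min\{b,b(D)\}$ by zero to the negative half-line.
Let $h$ be its convolution with a smooth probability density supported in $[0,1]$.
Then \eqref{eq:env} satisfies Assumptions~\ref{a:noise} and~\ref{a:drift}, and $h(\rho+1)\ge b(\rho)$ for $0\le\rho\le D$.

Let $S$ be the first time at which the first coordinate of $X$ is at least $D+1$.
It is finite because $h\ge0$.
Optional stopping gives $\E\gamma^{qS}=1/u_q(D+1)$.
Reading $\|\gamma^S\|_\infty$ as $1$, we deduce from Lemma~\ref{lem:ode} that
\begin{equation}\label{eq:ratio}
\frac{\E\gamma^S}{\|\gamma^S\|_p}=\frac1{w(D+1)}\ge e^{-1/2-\theta_p(0)-\Theta_p(D)}\ge2c_0e^{-\Theta_p(D)} .
\end{equation}

For a random variable $\zeta$ independent of $X$, let $\hat\eta(x)$ be the law of $G_S+\gamma^S\zeta$ when $X_0=x$.
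By the strong Markov property,
\[
\hat F(X_{t\wedge S},Z_{t\wedge S})=\Prob(G_S+\gamma^S\zeta\le z\mid\mathcal F_{t\wedge S}).
\]
We may therefore apply (H) with $U=\{x_1<D+1\}$.
Thus $\hat\eta$ is a smooth model on $\X$ with zero loss.

If $p<\infty$, take $\zeta\sim\mathcal N(K,1)$ with $K>0$.
Comparing means gives $W_1(\hat\eta(0),\eta^\pi(0))\ge K\E\gamma^S-2/\beta$, while $M_p\le K\|\gamma^S\|_p+C$.
For large $K$, the quotient is at least half of the left-hand side of \eqref{eq:ratio}.

If $p=\infty$, take $\zeta=V_{\min}$ or $\zeta=V_{\max}$.
Both models take values in $\probset{\mathcal R}$, and their means at $0$ differ by $M_\infty\E\gamma^S$.
One of them therefore has error at least $\frac12M_\infty\E\gamma^S$.
\end{proof}

For example, let $p<\infty$ and $b(\rho)=A\rho^\nu$ with $A>0$.
By \eqref{eq:theta}, as $D\to\infty$,
\[
-\log\mathcal E_p(b,D)=
\begin{cases}
(1+o(1))\dfrac{(p-1)\beta^2}{2A^3(1-3\nu)}\,D^{1-3\nu},&0<\nu<1/3,\\[8pt]
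(1+o(1))\dfrac{(p-1)\beta^2}{2A^3}\,\log D,&\nu=1/3,\\[8pt]
O(1),&\nu>1/3 .
\end{cases}
\]
In the last regime, the failure persists even when the loss is imposed at every state.

\begin{theorem}[Cube-Root Threshold]\label{thm:threshold}
Consider smooth models on all of $\R^d$ with zero SHJB loss.
\begin{enumerate}
\item Suppose that $\int_0^\infty(1+b)^{-3}=\infty$.
Under Assumptions~\ref{a:noise} and~\ref{a:drift}, such a model equals $\eta^\pi$ at every state where it has a finite moment of some order $p>1$.
\item Suppose that $\int_0^\infty(1+b)^{-3}<\infty$.
Then some environment satisfying these assumptions admits such a model which, at every state, has all moments finite and differs from $\eta^\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, move the origin to the state $x_0$ in question.
This replaces $b$ by $b(|x_0|+\cdot)$.
By \eqref{eq:theta}, $\Theta_p(D)\to\infty$, so we may let $D\to\infty$ in Theorem~\ref{thm:upper}.

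For the second claim, construct $h$ as in the previous proof, starting from $\min\{b(\rho),\sqrt\rho\}$.
Then $\int_0^\infty\theta_p(h)<\infty$ for every finite $p>1$.
By Lemma~\ref{lem:ode}, the ratio $u_1^p/u_p$ is bounded on $[0,\infty)$.
It is at most $1$ on $(-\infty,0]$ by the explicit formula.
Regard $u_q$ as a function of $x$ through $x_1$.
The processes $\gamma^{qt}u_q(X_t)$ are positive local martingales, and hence supermartingales.
It follows that $\gamma^tu_1(X_t)$ is bounded in each $L^p$, uniformly over bounded stopping times.
It therefore converges to a limit $\Xi$ with all moments finite and $\E_x\Xi=u_1(x)>0$.

Let $\hat\eta(x)$ be the law of $G+\Xi$ when $X_0=x$.
For each $t$, we have $G+\Xi=G_t+\gamma^t(G'+\Xi')$, where the primes refer to the path from time $t$ onward.
Thus $\hat F(X_t,Z_t)=\Prob(G+\Xi\le z\mid\mathcal F_t)$.
By (H), the model is smooth and has zero loss.
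Its mean is $V^\pi+u_1$, which differs from $V^\pi$ everywhere.
\end{proof}

\section{Quantile Approximation of Spurious Minimizers}

In this section, Theorems~\ref{thm:qupper} and~\ref{thm:qlower} show that the quantile imputation strategy has the same error exponent.
Fix $1<p<\infty$.
For each $N$, let $\vec s\in C^2(\X;\R^N)$, and let $F_N$ be the CDF of
\[
\eta_N(x)=\frac1N\sum_{i=1}^N\delta_{\vec s_i(x)} .
\]
The residual $\Lop F_N(x,\cdot)$ is a combination of Dirac masses and their derivatives, so its square is undefined.
We therefore interpret convergence of the loss in the distributional sense as a statement about the residual itself.
If $\phi$ is smooth and $\phi'$ has compact support, then
\begin{equation}\label{eq:weak}
\langle\Lop F_N(x,\cdot),\phi'\rangle
=-\frac1N\sum_{i=1}^N\big[\A(\phi\circ\vec s_i)+(r-\beta\vec s_i)\,\phi'(\vec s_i)\big](x).
\end{equation}
We say that \emph{the residual vanishes} if, for each such $\phi$, this tends to $0$ uniformly on $\X$ as $N\to\infty$.
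In this section, we put $M_p=\limsup_N\|\eta_N(0)\|_p+\|\eta^\pi(0)\|_p$.

\begin{theorem}[Error Bound in the Quantile Case]\label{thm:qupper}
Let Assumptions~\ref{a:noise} and~\ref{a:drift} hold.
If the residual vanishes and $M_p<\infty$, then for every $\delta\in(0,1)$,
\[
\limsup_{N\to\infty}W_1(\eta_N(0),\eta^\pi(0))\le C_\delta\,e^{-(1-\delta)\Theta_p(D)}M_p .
\]
\end{theorem}

\begin{proof}
Pass to a subsequence that attains the upper limit.
By the moment bound, we may assume that $\eta_N(0)$ converges in $W_1$ to a law $\eta_\infty$ with $\|\eta_\infty\|_p+\|G\|_p\le M_p$.
Let $\tilde G_N=G_T+\gamma^T\vec s_I(X_T)$, where the index $I$ is uniform and independent of $X$.

For $\phi\in C_c^\infty(\R)$, put $\phi_t(z)=\phi(G_t+\gamma^tz)$.
Apply It\^o's formula to $\phi_t(\vec s_i(X_t))$ up to time $T\wedge t_0$, and average over $i$.
By \eqref{eq:weak},
\[
\Big|\E\phi(\tilde G_N)-\int\phi\,\mathrm d\eta_N(0)\Big|
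\le2\|\phi\|_\infty\Prob(T>t_0)+\E\int_0^{T\wedge t_0}|\langle\Lop F_N(X_t,\cdot),\phi_t'\rangle|\,\mathrm dt .
\]
For $t\le t_0$, the functions $\phi_t'$ lie in a fixed compact subset of $C_c^\infty(\R)$.
By the Banach--Steinhaus theorem, the residual tends to zero uniformly on this subset.
Letting $N\to\infty$ and then $t_0\to\infty$, we find that $\tilde G_N$ converges in law to $\eta_\infty$.
In particular, the variables $\Delta_N=\gamma^{-T}(\tilde G_N-G)$ are tight.

As in Theorem~\ref{thm:upper}, Lemma~\ref{lem:holder} applies to $|\Delta_N|\wedge K$ for each $K>0$.
It gives
\[
\E[\gamma^T(|\Delta_N|\wedge K)]\le\kappa_p\big(\||\tilde G_N|\wedge K\|_p+\|G\|_p\big)\le\kappa_pM_p+o(1).
\]
Hence, for every bounded $1$-Lipschitz function $\psi$,
\[
|\E\psi(\tilde G_N)-\E\psi(G)|\le\kappa_pM_p+o(1)+2\|\psi\|_\infty\Prob(|\Delta_N|>K).
\]
Letting $N\to\infty$ and then $K\to\infty$ shows that $W_1(\eta_\infty,\eta^\pi(0))\le\kappa_pM_p$.
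\end{proof}

\begin{theorem}[Lower Bound in the Quantile Case]\label{thm:qlower}
For every $d$, $b$ and $D$, there are an environment satisfying Assumptions~\ref{a:noise} and~\ref{a:drift} and smooth statistics functions with the following properties.
The residual \eqref{eq:weak} is $O(N^{-j})$ uniformly on $\X$, for every $\phi$ and every $j$.
Nevertheless, $0<M_p<\infty$ and
\[
\lim_{N\to\infty}W_1(\eta_N(0),\eta^\pi(0))\ge c_0\,e^{-\Theta_p(D)}M_p .
\]
\end{theorem}

\begin{proof}
Take the environment and the model $\hat\eta$ from the proof of Theorem~\ref{thm:lower}, where $\zeta$ has a Gaussian density $\varphi$.
Fatou's lemma gives $\partial_z\hat F(x,z)\ge\E_x[\gamma^{-S}\varphi(Z_S)]>0$.
Hence the quantile function $\hat q(x,\tau)=\hat F^{-1}(x,\tau)$ is smooth on $\X\times(0,1)$.
Put $\vec s_i(x)=\hat q(x,\frac{2i-1}{2N})$.

Up to sign, \eqref{eq:weak} is the midpoint sum over $\tau\in(0,1)$ of
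\[
J(x,\tau)=\A\big(\phi\circ\hat q(\cdot,\tau)\big)(x)+\big(r(x)-\beta\hat q(x,\tau)\big)\,\phi'(\hat q(x,\tau)).
\]
On the compact set $\X\times\operatorname{supp}\phi'$, the function $\hat F$ stays away from $0$ and $1$.
Thus $J$ is smooth and vanishes for $\tau$ near $0$ and $1$, uniformly in $x$.
Moreover, $\int_0^1J(x,\tau)\,\mathrm d\tau=-\langle\Lop\hat F(x,\cdot),\phi'\rangle=0$.
By the Euler--Maclaurin formula, the midpoint sums are $O(N^{-j})$ for every $j$.

Finally, $|F_N-\hat F|\le1/(2N)$, as in \cite[Theorem 4.1]{awm}.
The function $|\hat q(0,\cdot)|^p$ is a sum of two monotone integrable functions, so its midpoint sums converge to its integral.
Hence $\|\eta_N(0)\|_p\to\|\hat\eta(0)\|_p$, and $\eta_N(0)\to\hat\eta(0)$ in $W_1$.
The lower bound proved for $\hat\eta$ now gives the claim.
\end{proof}

These results show how far the conclusion of \cite{awm} extends for nondegenerate diffusions when no boundary values are supplied.
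On a fixed bounded state space, a vanishing residual does not imply convergence to $\eta^\pi$, however many quantiles are used.
It does certify the relative error at the exponent $\Theta_p(D)$, and no larger exponent holds in the worst case.
The results also quantify the benefit of confining an imputation strategy to $\mathcal R$.
If the drift bound is a constant $c>0$, then relative error $\varepsilon$ is guaranteed at radius $(1+o(1))\log(1/\varepsilon)/\theta_p(c)$ as $\varepsilon\to0$, and this radius is necessary.
For a long horizon $H=1/\beta$, the factor $1/\theta_p(c)$ is asymptotic to $cH$ with confinement, and to $2c^3H^2/(p-1)$ without it.

\end{document}
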